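# Asymptotically Winning Every Fair Game against Mean-Based Learners at Sublinear Manipulation Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

In a repeated coopetitive game, a player wants to end with the highest total payoff. Mahesh, Bishop, Dinh and Tran-Thanh let her alter her opponents' payoffs at a cost, and exhibit a game that she wins at an arbitrarily small cost per round. We show that, against mean-based learners, this phenomenon is general.

Consider an $n$-player game with at most $m$ actions per player and payoffs in $[0,1]$. Assume that it is *fair*: its symmetries can move any player into any seat. Assume also that, in all but $\Gamma$ of the $T$ rounds, each opponent picks an action whose cumulative payoff is within $\Gamma$ of the best, where $1\le\Gamma\le T/6$. A manipulator who knows the game, $T$ and $\Gamma$ can then compute, in expected polynomial time, a policy whose total cost and whose final deficit to the best opponent are both at most
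$$O\big(n^2\sqrt{m\Gamma T\ln(T/\Gamma)}\big).$$
Thus she asymptotically wins or ties in average payoff whenever $\Gamma=o(T)$. The policy needs no observations, and the game needs no pure equilibrium. A four-player game shows that the dependence on $\Gamma$ and $T$ is optimal up to the logarithm, for $2\le\Gamma\le T/100$. The main step is an entropy argument showing that every finite game has a sequence of pure profiles that is cheap to impose on mean-based learners.

## 1 Introduction

Coopetition describes situations in which an agent needs help from the same agents that she hopes to outperform. The lemonade stand game [2] is the standard example. Its rules treat all three players alike, yet two of them can settle into a pattern that leaves the third behind. In a symmetric two-player game, either player can secure a tie in expectation. With more players, symmetry gives no such protection [3].

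Mahesh et al. [1] give one player, the *manipulator*, the ability to change the payoffs that the others receive from interacting with her. She pays for each change. Their policies make chosen actions dominant, and are found by linear programming when they exist. These policies can cost a constant per round, and the search takes time exponential in the number of players. In their social distancing game, however, an arbitrarily small cost per round is enough to win.

That example has a special feature: the desired actions are already weakly dominant against the manipulator's action. We ask whether any such feature is needed. *Can every game that treats its players alike be won at a vanishing cost per round?* As in [1], a tie counts as a win.

We answer this question positively for mean-based opponents, who rarely play an action that has done much worse than another in the past. They include Follow the Leader (FTL) and, with the usual learning rates, multiplicative weights (MWU) and Follow the Regularized Leader (FTRL). The opponents may use different algorithms, and may collude in choosing among their nearly best actions. The manipulator knows the game and a bound $\Gamma$ on their tolerance, but not their algorithms.

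Our contributions are the following.

- We prove that every finite game has a *script*, a sequence of pure profiles that can be imposed on mean-based opponents at cost $\tilde O(\sqrt{\Gamma T})$ (Theorem 4.2 and Proposition 4.3). The hidden factor is polynomial in the numbers of players and actions.
- We deduce that, in every fair game with a known horizon, the manipulator finishes within $\tilde O(\sqrt{\Gamma T})$ of first place after paying her costs (Theorem 4.4). If she observes actions, she also wins the infinitely repeated game, with utilities defined as lower limits of averages (Theorem 4.5).
- We show that the same finite-horizon policies secure an equal share of a fair constant-sum game, up to the same error (Theorem 5.1).
- We prove that the rate $\sqrt{\Gamma T}$ is optimal for this class of opponents, and that an exact finite-horizon win can be impossible at any price (Theorem 6.1). For deterministic policies, we also show that "mean-based" cannot be replaced by "no-regret" (Proposition 7.1).

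All proofs are in Appendix A.

### 1.1 Related Work

Our model and objective come from [1]. Scripts extend the two-batch coordination policies of that paper to many batches. The analysis there treats the second batch like the first, although a learner such as MWU carries its cumulative payoffs across the switch. We do not use that analysis, and we pay explicitly for every switch.

The closest work on payments is by Zhang et al. [5], who build on $k$-implementation [6]. They steer no-regret learners to a given pure equilibrium at vanishing average cost. Their payments depend on the whole profile, and for mixed equilibria their mediator also sends recommendations. We assume mean-based rather than no-regret behaviour. Under that assumption we need no pure equilibrium and no recommendations, and a payment depends only on its recipient's action.

The closest work on the objective is by Ge et al. [3]. Without manipulation, they secure an equal share of a symmetric game against opponents who use a common, slowly changing strategy. They also show that differing strategies can make this impossible.

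Other work studies play against one learner [4, 7] or several [8, 9] without payments. Zhang, Du and Dong [10] give conditions on a game under which one player can steer continuous-time FTRL learners whose rule and initial state she knows.

Our proof draws on several known ideas:

- Regularized learning preserves volume in the space of cumulative payoffs [11, 12]. Alternating updates retain this property in discrete time [13], and so conserve entropy [14].
- Noise pushes regularized learners toward pure strategies [15].
- Fictitious play has small regret when it switches rarely [16].
- A random perturbation makes FTL switch rarely against a fixed payoff sequence [17]. That argument does not apply here, because the other players react to the perturbation.

We instead bound the number of switches by recovering random choices from the state, in the spirit of Moser's entropy compression [18].

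## 2 Preliminaries

A game has players $1,\dots,n$, action sets $\mathcal A_i$ with $2\le|\mathcal A_i|\le m$, and payoffs $u_i:\prod_j\mathcal A_j\to[0,1]$. It is *polymatrix* if each $u_i$ is a sum of pairwise terms. Our upper bounds do not need this assumption.

Following Nash [19], a *symmetry* consists of a permutation $\sigma$ of the players and bijections $\mathcal A_i\to\mathcal A_{\sigma(i)}$, such that the induced map $a\mapsto a'$ on profiles satisfies $u_{\sigma(i)}(a')=u_i(a)$.

**Definition 1 (Fair Game).** A game is *fair* if, for all players $i$ and $j$, some symmetry has $\sigma(i)=j$.

Every symmetric game is fair, including the lemonade stand and social distancing games. So is the Battle of the Buddies of [1].

Let $d=\sum_i|\mathcal A_i|$. A vector $Z\in\mathbb R^d$ has one block $Z_i\in\mathbb R^{\mathcal A_i}$ per player, and $\|\cdot\|$ is the maximum norm. Action $k$ *leads* $Z_i$ *by* $G$ if $Z_i(k)\ge Z_i(k')+G$ for every $k'\ne k$. For a profile $a$, define $F(a)\in[0,1]^d$ by
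$$F_i(a)(k)=u_i(k,a_{-i}).$$
Note that $F_i(a)$ does not depend on $a_i$.

## 3 Problem Setting

Player 1 is the manipulator. In round $t$ the players simultaneously choose actions, forming a profile $a^t$. Along with her action, player 1 chooses a vector $p_i^t\in\mathbb R^{\mathcal A_i}$ for each opponent $i$. Her *cost* and the total utilities are
$$C=\sum_{t=1}^T\sum_{i\ne1}\|p_i^t\|,\qquad U_1=\sum_{t=1}^Tu_1(a^t)-C,\qquad U_i=\sum_{t=1}^T\big(u_i(a^t)+p_i^t(a_i^t)\big)\quad(i\neq 1).$$
Her *deficit* is $\Delta=\max_{i\ne1}U_i-U_1$, and she wins if $\Delta\le0$.

For polymatrix games this is the model of [1]. Adding $p_i^t$ to every row of their matrix $A^{(i,1)}$ costs $\|p_i^t\|$. Conversely, a change to that matrix acts only through the row that she plays.

The *score vector* of opponent $i$ before round $t$ is
$$S_i^t=\sum_{\tau<t}\big(F_i(a^\tau)+p_i^\tau\big).$$
We use a pathwise version of the mean-based condition of Braverman et al. [4].

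**Definition 2 (Mean-Based Play).** Let $\Gamma$ be a positive integer. Round $t$ is a *lapse* if $S_i^t(a_i^t)<\max_kS_i^t(k)-\Gamma$ for some opponent $i$. A play is *$\Gamma$-mean-based* if it has at most $\Gamma$ lapses.

The standard algorithms satisfy this condition against every policy.

- FTL never lapses, so $\Gamma=1$ suffices.
- For MWU with learning rates at least $\eta$, a round is a lapse with probability at most $nme^{-\eta\Gamma}$. Thus $\Gamma\ge\eta^{-1}\ln(nmT/\delta)$ suffices with probability $1-\delta$.
- For FTRL with rates at least $\eta$ and regularizers of range at most $\rho$, the chosen action trails the best score by at most $\rho/\eta$ in expectation. By two applications of Markov's inequality, $\Gamma\ge\sqrt{nT\rho/(\eta\delta)}$ suffices with probability $1-\delta$.

## 4 Winning Policies

Our plan is to find one sequence of profiles that is cheap to impose on all the players. Some player earns the most along this sequence. In a fair game, the manipulator can take that player's role.

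A pure equilibrium gives such a sequence, since one initial bonus keeps every opponent on it. The difficulty lies in games without one. A mixed equilibrium keeps scores nearly tied, and Definition 2 says nothing about the choice among nearly tied actions. We therefore want a clear leader in every round. Changing the leader then costs order $\Gamma$, so changes must be rare. Ordinary fictitious play does not provide this, since it can switch in every round.

### 4.1 Designing Scripts

**Definition 3 (Script).** A *$G$-script of length $T$ from $z\in\mathbb R^d$* consists of profiles $b^1,\dots,b^T$ and targets $Z^1,\dots,Z^{T+1}\in\mathbb R^d$, such that $b_i^t$ leads $Z_i^t$ by $G$ for all $i$ and all $t\le T$. Its *residuals* and *weight* are
$$r^t=Z^{t+1}-Z^t-F(b^t),\qquad W=\|Z^1-z\|+\sum_{t=1}^T\|r^t\|.$$
A *batch* is a maximal run of equal profiles. The *scripted total* of player $i$ is $P_i=\sum_tu_i(b^t)$.

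The manipulator builds a script by running the following simulation before play begins.

> **Kicked fictitious play.** The inputs are positive integers $N,L$, an initial state $Y\in\mathbb R^d$, an order of the players, and a tie-breaking order on each action set. Let $\ell(Y)$ be the profile of actions with the largest entries in $Y$. Let $\tilde F$ be $F$ rounded down to multiples of $1/N$.
>
> Perform $N$ *sweeps*. In each sweep, take the following *step* for each player $i$ in order.
>
> 1. Call the step *close* if the two largest entries of $Y_i$ differ by at most 1. If it is close, then with probability $1/L$ apply a *kick*: draw $\xi$ uniformly from $\{1,\dots,L\}$ and add $2\xi$ to the entry of $\ell_i(Y)$.
> 2. Add $\tilde F_i(\ell(Y))$ to $Y_i$.

A leader can change only in a close step. The next lemma shows that close steps are rare in every game.

**Lemma 4.1.** *Let $L=\lceil\sqrt{N/(m\ln2N)}\,\rceil$. Let $\chi$ be the number of close steps and $K$ the total size of the kicks. For every game, initial state and choice of orders,*
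$$\mathbb E\chi\le9n\sqrt{mN\ln2N}\qquad\text{and}\qquad\mathbb EK\le2\,\mathbb E\chi.$$

The idea is that part 2 of a step is invertible, so it preserves the entropy of the state. A kick starts from a near tie, so its size can be read from the gap that it creates. If close steps were frequent, kicks would therefore add entropy quickly. But the final state can hold only $O(d\ln 2N)$ entropy.

Stretching each sweep over $G$ rounds gives a script.

**Theorem 4.2.** *For every game, every $z\in\mathbb R^d$ and all integers $1\le G\le T$, there is a $G$-script of length $T$ from $z$ with*
$$W\le132\,n\sqrt{mGT\ln(4T/G)}$$
*and with $O\big(n\sqrt{m(T/G)\ln(4T/G)}\big)$ batches.*

### 4.2 Script Policies

We give two ways to impose a script from $0$. In both, the manipulator plays $b_1^t$ in round $t$.

**Definition 4 (Blind Policy).** Set $p_i^1=Z_i^1+r_i^1$, and $p_i^t=r_i^t$ for $t\ge2$.

**Definition 5 (Tracking Policy).** Let $p_i^t$ be $Z_i^t-S_i^t$ with each entry clipped to $[-2,2]$.

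The blind policy uses no observations, but some of its manipulations are large. The tracking policy observes past actions and keeps all manipulations bounded. It therefore also applies to algorithms that are mean-based only on bounded payoffs.

**Proposition 4.3.** *Fix a $6\Gamma$-script from $0$ with weight $W$. On a given play, let $M$ be the number of lapses and $J$ the number of rounds with $a^t\ne b^t$.*

*(a) Under the blind policy, $C\le nW$. If $M\le\Gamma$, then $J\le\Gamma+1$.*

*(b) Under the tracking policy, $C\le2n(W+M)$ and $J\le W+2M$.*

### 4.3 Winning Fair Games

We can now state the main result. Write
$$\Lambda=n^2\sqrt{m\Gamma T\ln(T/\Gamma)}.$$

**Theorem 4.4.** *Let the game be fair and let $1\le\Gamma\le T/6$. There is a script whose blind and tracking policies both guarantee*
$$C=O(\Lambda)\qquad\text{and}\qquad U_1\ge\max_{i\ne1}U_i-O(\Lambda)$$
*on every $\Gamma$-mean-based play. The implied constants are absolute. A randomized algorithm finds such a script with $O(n^2mT/\Gamma)$ payoff evaluations and arithmetic operations in expectation.*

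For a fixed game, the bound is $O(\sqrt{T\ln T})$ against FTL. Against MWU with any rates of at least $T^{-1/2}$, it is $O(T^{3/4}\ln T)$ with probability $1-1/T$.

The algorithm does not need to be told the symmetries, and it never computes a Nash equilibrium. For polymatrix games its running time is polynomial in the number of players.

Fairness is used only to choose the manipulator's role. In an arbitrary game, the same guarantee holds from at least one seat.

We next consider infinite repetition. Let $\Gamma(t)=o(t)$ be a nondecreasing sequence of positive integers, and use $\Gamma(t)$ to define a lapse in round $t$. Let $U_i(T)$ and $C(T)$ refer to the first $T$ rounds, and put $U_i^\infty=\liminf_TU_i(T)/T$.

**Theorem 4.5.** *For every fair game and every such sequence $\Gamma(t)$, there is a tracking policy with the following property. On every play whose lapses have density zero, $C(T)/T\to0$ and $U_1^\infty\ge U_i^\infty$ for all $i$.*

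This is an existence result about long-run utilities. It does not assert that the manipulator is ahead at every large time.

## 5 Additional Objectives

A player might finish first by harming everyone, including herself. Our policies also give guarantees on her own payoff. Define the regret of player $i$ in the unmanipulated game by
$$\mathcal R_i=\max_k\sum_tu_i(k,a_{-i}^t)-\sum_tu_i(a^t).$$

**Theorem 5.1.** *Under either policy of Theorem 4.4, every $\Gamma$-mean-based play has $|\mathcal R_i|=O(\Lambda)$ for all players, including the manipulator. If the payoffs of every profile sum to $c$, then also $U_1\ge cT/n-O(\Lambda)$.*

In particular, the empirical distribution of play is an $O(\Lambda/T)$-approximate coarse correlated equilibrium of the original game.

## 6 Two Tables of Matching Pennies

Our first example shows that the rate in Theorem 4.4 is optimal up to the logarithm. Four players choose actions in $\{-1,+1\}$. Players 1 and 2 share one table, and players 3 and 4 share another. Put $\mu=a_1a_2$ and $\nu=a_3a_4$. We use two versions of the game:
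$$\text{linked:}\quad u_1=1-u_2=\frac{2+\mu-\nu}4,\qquad u_3=1-u_4=\frac{2+\mu+\nu}4;$$
$$\text{separate:}\quad u_1=1-u_2=\frac{1+\mu}2,\qquad u_3=1-u_4=\frac{1+\nu}2.$$
Both are constant-sum, and the separate game is polymatrix. Both are fair, because $a\mapsto(-a_4,a_3,a_1,a_2)$ is a symmetry that permutes the players as $1\to3\to2\to4\to1$.

**Theorem 6.1.** *In each of the following cases, there are opponents who never lapse and against whom every policy, even an adaptive and randomized one, satisfies the stated bound.*

*(a) In the linked game with $2\le\Gamma\le T/100$, every play has*
$$\max\{C,\Delta\}\ge\frac{\sqrt{\Gamma T}}{50}.$$

*(b) In the separate game with $\Gamma\ge4$,*
$$\mathbb E\Delta\ge\frac{\sqrt{\Gamma T}}{33}-\frac\Gamma{10}-\frac T{4\Gamma}.$$

With $\Gamma=\lceil\sqrt T\rceil$, part (b) gives an expected deficit of $\Omega(T^{3/4})$, however much the manipulator spends. Thus the additive error in Theorem 4.4 cannot be removed.

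In the proof, player 4 switches as late as his tolerance allows. Player 3 sees player 4's scores and copies him whenever his own tolerance allows. Player 3 then gains order $\Gamma$ from each cycle of play. Stretching the cycles to length $R$ costs order $R$, so the manipulator faces a trade-off between $R$ and $\Gamma T/R$.

## 7 Two Clubs

Our second example shows why the type of opponent matters. Eight players form two clubs, $\{1,2,3,4\}$ and $\{5,6,7,8\}$, and each chooses *high* or *low*. From each other member of the same club, a player receives $1/3$ if both choose high, $1/4$ if both choose low, and $0$ otherwise. This is a fair polymatrix game.

**Proposition 7.1.** *In this game, for every horizon $T$ and every deterministic policy, there are full-information no-regret opponents against whom $C>T/120$ or $\Delta\ge T/8$.*

Both policies of Theorem 4.4 are deterministic once the script is fixed. That theorem therefore fails for arbitrary no-regret opponents.

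## 8 Conclusions and Further Work

Against mean-based opponents with a known sublinear tolerance, every fair game can be won or tied in average payoff at a vanishing cost per round. For games of fixed size, the worst-case rate is $\sqrt{\Gamma T}$ up to a factor $\sqrt{\ln(T/\Gamma)}$, in the range of Theorem 6.1(a).

We do not know whether that factor is necessary, or whether the dependence on $m$ can be made polylogarithmic. The latter would matter for games with exponentially many strategies. Our lower bound concerns the whole mean-based class, so particular algorithms such as MWU may be cheaper to manipulate. It would also be useful to treat learners who forget old payoffs, and a manipulator who must learn the game.

## A Proofs

### Proof of Lemma 4.1

All random variables below take finitely many values. Let $H$ denote Shannon entropy in nats. The binary entropy function $h$ satisfies
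$$x\ln(1/x)\le h(x)\le x\ln(e/x).$$

Put $q=1/L$ and fix a step of player $i$. Let $Y$ be the state before the step and $Y'$ the state after part 1. Let $\pi$ be the probability that the step is close. Let $B$ be the indicator of a kick, so that $\mathbb P(B=1)=q\pi$. We claim that
$$H(Y')-H(Y)\ge q(\pi-e/L).\tag{1}$$
This is clear if $\pi=0$, so assume $\pi>0$.

If $B=0$, then $Y'=Y$. If $B=1$, the kicked action is the unique leader of $Y'_i$, and its gap over the second largest entry lies in $[2\xi,2\xi+1]$. These intervals are disjoint. Hence, given $B=1$, the map $(Y,\xi)\mapsto Y'$ is injective. Since $\xi$ is drawn independently,
$$H(Y')\ge H(Y'\mid B)=H(Y\mid B)+q\pi\ln L.$$
By the symmetry of mutual information,
$$H(Y)-H(Y\mid B)=H(B)-H(B\mid Y)=h(q\pi)-\pi h(q)\le q\pi\ln(e/\pi).$$
Together these give $H(Y')-H(Y)\ge q\pi\ln(\pi L/e)$. Inequality (1) follows from $\ln x\ge1-1/x$.

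Part 2 adds to block $i$ a function of the other blocks, which it leaves unchanged. It is therefore a bijection and preserves entropy.

The initial state has entropy zero. Over the whole run, each coordinate increases by a multiple of $1/N$ between $0$ and $N(2L+1)$. The final entropy is thus at most $d\ln(N^2(2L+1)+1)$. Summing (1) over the $nN$ steps gives
$$\mathbb E\chi\le\frac{enN}L+Ld\ln\big(N^2(2L+1)+1\big).\tag{2}$$

Let $\lambda=\ln2N$. If $N\le m\lambda$, then $\chi\le nN\le n\sqrt{mN\lambda}$. Otherwise
$$\sqrt{N/(m\lambda)}\le L\le2\sqrt{N/(m\lambda)}.$$
Also $L\le N$, because $m\lambda>1$, so the logarithm in (2) is at most $3\lambda$. Since $d\le nm$, we obtain $\mathbb E\chi\le(e+6)n\sqrt{mN\lambda}$.

Finally, each close step contributes $q(L+1)\le2$ to $K$ in conditional expectation. ∎

### Proof of Theorem 4.2

Run kicked fictitious play from $z/G$, with $N=\lceil T/G\rceil$ and with $L$ as in Lemma 4.1. Let $Y^s$ be the state after $s-1$ sweeps, and put $\ell^s=\ell(Y^s)$. Let $\chi_s$ and $K_s$ be the contributions of sweep $s$ to $\chi$ and $K$. For a profile $b$, let $\mathbf e(b)\in\{0,1\}^d$ indicate its actions.

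If sweep $s$ has no close step, then no leader changes during it, and $Y^{s+1}=Y^s+\tilde F(\ell^s)$. In any sweep, each coordinate increases by a number in $[0,1]$ plus a possible kick. Therefore
$$\|Y^{s+1}-Y^s-F(\ell^s)\|\le\frac1N+\chi_s+K_s,\qquad\|\mathbf e(\ell^{s+1})-\mathbf e(\ell^s)\|\le\chi_s.\tag{3}$$

For $t\le T+1$, write $t=(s-1)G+j+1$ with $0\le j<G$, and set
$$b^t=\ell^s,\qquad Z^t=GY^s+jF(\ell^s)+2G\,\mathbf e(\ell^s).$$
Then $b_i^t$ leads $Z_i^t$ by $2G-j\ge G$, so this is a $G$-script. Its residual is zero unless $j=G-1$, in which case
$$r^t=G\big(Y^{s+1}-Y^s-F(\ell^s)\big)+2G\big(\mathbf e(\ell^{s+1})-\mathbf e(\ell^s)\big).$$
Since $\|Z^1-z\|=2G$, (3) gives $W\le G(3+3\chi+K)$. The number of batches is at most $1+\chi$.

Call the run *good* if $3\chi+K\le90n\sqrt{mN\ln2N}$. By Lemma 4.1 and Markov's inequality, it is good with probability at least $1/2$. For a good run, $W\le93nG\sqrt{mN\ln2N}$. Both claims now follow from $N\le2T/G$. ∎

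### Proof of Proposition 4.3

Call round $t$ *off script* if $a^t\ne b^t$. Only an opponent can cause such a round. Note that $\|F(a^t)-F(b^t)\|\le1$ always.

(a) The cost bound follows from the definition of $W$. For $t\ge2$ and $i\ne1$,
$$S_i^t-Z_i^t=\sum_{\tau<t}\big(F_i(a^\tau)-F_i(b^\tau)\big).$$
We show by induction that every off-script round $t\ge2$ is a lapse. By the induction hypothesis and $M\le\Gamma$, at most $\Gamma+1$ earlier rounds are off script. Hence $\|S_i^t-Z_i^t\|\le\Gamma+1$, and $b_i^t$ leads $S_i^t$ by $6\Gamma-2(\Gamma+1)>\Gamma$. Any other action causes a lapse. This completes the induction and gives $J\le\Gamma+1$.

(b) Let $E_t=\max_{i\ne1}\|Z_i^t-S_i^t\|$ and $c_t=\min\{E_t,2\}$. Round $t$ costs at most $nc_t$. We have
$$Z_i^{t+1}-S_i^{t+1}=(Z_i^t-S_i^t-p_i^t)+r_i^t+F_i(b^t)-F_i(a^t),$$
and so
$$E_{t+1}\le E_t-c_t+\|r^t\|+\mathbf 1[a^t\ne b^t].$$
Summing, and using $E_1\le\|Z^1\|$, gives $\sum_tc_t\le W+J$.

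If $E_t<2$, then $b_i^t$ leads $S_i^t$ by $6\Gamma-4>\Gamma$ for every opponent. Thus each off-script round is a lapse or has $c_t=2$, so $J\le M+\frac12\sum_tc_t$. The two inequalities give $\sum_tc_t\le2(W+M)$ and $J\le W+2M$. ∎

### Proof of Theorem 4.4

Use the construction of Theorem 4.2 with $z=0$ and $G=6\Gamma$. Choose the order of the players and all tie-breaking orders independently and uniformly at random. The run is still good with probability at least $1/2$.

A symmetry maps each run to an equally likely run, with relabelled orders and the same random draws in each step. It preserves $\chi$ and $K$, and transfers the scripted total of player $i$ to player $\sigma(i)$. By fairness, the probability that the run is good and $P_i=\max_jP_j$ is therefore the same for every $i$. These $n$ probabilities sum to at least $1/2$, so each is at least $1/(2n)$.

Repeat the construction until the run is good and $P_1=\max_jP_j$. This takes at most $2n$ runs in expectation, each using $O(nmN)$ evaluations and operations. The resulting script is stored through the states $Y^s$, and has $W=O(\Lambda/n)$.

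On a $\Gamma$-mean-based play, $M\le\Gamma=O(\Lambda/n)$. Proposition 4.3 then gives $J+C=O(\Lambda)$ for both policies. For every player, including player 1,
$$|U_i-P_i|\le J+C.\tag{4}$$
Since $P_1\ge P_i$ for all $i$, we conclude that $\Delta\le2(J+C)=O(\Lambda)$. ∎

### Proof of Theorem 4.5

Let epoch $k$ consist of rounds $2^k,\dots,2^{k+1}-1$, and put $G_k=6\Gamma(2^{k+1})$. Choose $k_0$ so that $G_k\le2^k$ for all $k\ge k_0$. Before epoch $k_0$, use any constant profile $b$ with the constant target $G_{k_0}\mathbf e(b)$. In each epoch $k\ge k_0$, use a $G_k$-script from Theorem 4.2, starting from the final target of the preceding part.

Concatenate these scripts, replacing each final target by the next initial target. The extra residual is covered by the term $\|Z^1-z\|$ in the next script's weight. Since $G_k=o(2^k)$, epoch $k$ has weight $o(2^k)$. Hence the first $T$ rounds have weight $o(T)$. Moreover, $b_i^t$ leads $Z_i^t$ by $6\Gamma(t)$ in every round.

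Some player maximizes $\liminf_TP_i(T)/T$, where $P_i(T)$ is the scripted total of the first $T$ rounds. After applying a symmetry to the script, we may assume that it is player 1.

The proof of Proposition 4.3(b) applies to every prefix, with $\Gamma(t)$ in round $t$. If lapses have density zero, both the cost and the number of off-script rounds are therefore $o(T)$. By (4), $U_i(T)=P_i(T)+o(T)$ for all $i$, which proves the claim. ∎

### Proof of Theorem 5.1

Since $b_i^t$ leads $Z_i^t$ by at least 1, it also maximizes $Z_i^t+F_i(b^t)$. Hence
$$\big|\max_kZ_i^{t+1}(k)-\max_kZ_i^t(k)-u_i(b^t)\big|\le\|r^t\|.$$
Summing gives $|\max_kZ_i^{T+1}(k)-P_i|\le W$. Also $\|Z^{T+1}-\sum_tF(b^t)\|\le W$. Thus the regret along the script is at most $2W$ in absolute value. Each off-script round changes it by at most 2, so
$$|\mathcal R_i|\le2W+2J=O(\Lambda).$$

In the constant-sum case, $P_1=\max_iP_i\ge cT/n$, and (4) gives the second claim. ∎

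### Proof of Theorem 6.1

We first analyse the second table. Below, $\alpha_t$ and $\beta_t$ will be the actions of players 3 and 4, and $x_t$ and $y_t$ their scaled score differences.

**Lemma A.1.** *Let $g\ge4$, $x_1=y_1=0$ and $\beta_1=1$. Given arbitrary reals $\epsilon_t$ and $\zeta_t$, define*
$$\alpha_t=\begin{cases}\beta_t&\text{if }\beta_tx_t\ge-g,\\-\beta_t&\text{otherwise,}\end{cases}\qquad\begin{aligned}x_{t+1}&=x_t+\beta_t+\epsilon_t,\\y_{t+1}&=y_t-\alpha_t+\zeta_t,\end{aligned}\qquad\beta_{t+1}=\begin{cases}\beta_t&\text{if }\beta_ty_{t+1}\ge-g,\\-\beta_t&\text{otherwise.}\end{cases}$$
*Then $\alpha_tx_t\ge-g$ and $\beta_ty_t\ge-g$ for all $t$. Moreover, with $V=\sum_{t\le T}\alpha_t\beta_t$ and $Q=\sum_{t\le T}(|\epsilon_t|+|\zeta_t|)$,*
$$D:=\max\{V,Q/2\}\ge\sqrt{gT/270}-g/5.$$

*Proof.* The first claim is immediate from the definitions. Put $(v_t,w_t)=\beta_t(x_t,y_t)$, so that $w_t\ge-g$. A round changes $(v,w)$ by three moves:

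1. Add $(1,-1)$ if $v\ge-g$, and $(1,1)$ otherwise.
2. Add $\beta_t(\epsilon_t,\zeta_t)$.
3. If now $w<-g$, negate both coordinates. We call this a *switch*.

Consider the function
$$\Psi(v,w)=\max\{g+v+w,\;\;g-v-w,\;\;w-v-g+2\},$$
which is 1-Lipschitz in each coordinate.

Move 1 does not increase $\Psi$. Indeed, adding $(1,-1)$ fixes the first two terms and lowers the third. Adding $(1,1)$ when $v<-g$ lowers the second term, fixes the third, and leaves the first below the third.

Move 2 increases $\Psi$ by at most $|\epsilon_t|+|\zeta_t|$.

At a switch, $w=-g-\theta$ with $0<\theta\le1+|\zeta_t|$. We have
$$\Psi(-v,g)=\max\{2g-v,\,v+2\}\le\Psi(v,-g)+2.$$
So the switch increases $\Psi$ by at most $2+2\theta\le4+2|\zeta_t|$.

Let $\kappa$ be the number of switches. Since $\Psi(0,0)=g$, for all $t\le T+1$ we have
$$\Psi(v_t,w_t)\le R:=g+4\kappa+3Q.$$
The first term of $\Psi$ and $w_t\ge-g$ give $v_t\le R$. Averaging the second and third terms gives $-v_t\le R$. Averaging the first and third gives $w_t\le R$.

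The rounds form at most $\kappa+1$ runs of constant $\beta_t$. Within a run, $v_t$ increases by at least $1-|\epsilon_t|$ from one round to the next. Therefore
$$T\le(\kappa+1)(2R+1)+Q.\tag{5}$$

Move 1 changes $w$ by $-\alpha_t\beta_t$, and each switch increases $w$ by more than $2g$. Thus $R\ge w_{T+1}\ge-V-Q+2g\kappa$. Since $g\ge4$, this gives $V\ge g\kappa-4Q-g$.

It follows that $g\kappa\le9D+g$ and $R\le15D+2g$. Substituting into (5),
$$gT\le(9D+2g)(30D+5g)+2Dg\le270(D+g/5)^2.$$
Since $D\ge0$, the lemma follows. ∎

We return to the theorem. Let $C_i=\sum_t\|p_i^t\|$, and write $\partial_i^t=S_i^t(+1)-S_i^t(-1)$.

**(a)** Player 2 uses FTL. Players 3 and 4 use the rules of Lemma A.1 with $x_t=2\partial_3^t$, $y_t=2\partial_4^t$ and $g=2\Gamma$. These quantities follow the recursion of the lemma with $Q\le4C$, and no opponent lapses.

Since $u_3-u_1=\nu/2$, we have
$$\Delta\ge U_3-U_1\ge V/2-C_3+C\ge V/2.$$
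Consequently
$$\max\{C,\Delta\}\ge D/2\ge\sqrt{\Gamma T/540}-\Gamma/5.$$
As $\Gamma\le\sqrt{\Gamma T}/10$, the right side is at least $\sqrt{\Gamma T}/50$.

**(b)** Players 3 and 4 use the same rules with $x_t=\partial_3^t$, $y_t=\partial_4^t$ and $g=\Gamma$. They never lapse, and $Q\le2C'$, where $C'=C_3+C_4$. Their utilities satisfy
$$U_3+C'-T/2\ge V/2+C_4,\qquad U_4+C'-T/2\ge-V/2+C_3.$$
Using the first inequality and the average of the two,
$$\max\{U_3,U_4\}+C'-T/2\ge\max\{V/2,C'/2\}\ge D/2.\tag{6}$$

Let $\psi(x)$ be $x/\Gamma$ clipped to $[-1,1]$. Player 2 uses fresh private randomness to play an action with mean $\psi(\partial_2^t)$. He never lapses. The function $\phi(x)=\int_0^x\psi$ is nonnegative and 1-Lipschitz, and its derivative is $1/\Gamma$-Lipschitz. Since $|\partial_2^{t+1}-\partial_2^t+a_1^t|\le2\|p_2^t\|$,
$$\phi(\partial_2^{t+1})\le\phi(\partial_2^t)-a_1^t\psi(\partial_2^t)+\frac1{2\Gamma}+2\|p_2^t\|.$$
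Summing gives $\sum_ta_1^t\psi(\partial_2^t)\le T/(2\Gamma)+2C_2$. Hence
$$U_1+C'-T/2=\frac12\sum_ta_1^ta_2^t-C_2\le\frac T{4\Gamma}+\frac12\sum_ta_1^t\big(a_2^t-\psi(\partial_2^t)\big).\tag{7}$$
The last sum has mean zero, because actions are chosen simultaneously. Subtracting (7) from (6), taking expectations and applying Lemma A.1 gives
$$\mathbb E\Delta\ge\frac12\sqrt{\frac{\Gamma T}{270}}-\frac\Gamma{10}-\frac T{4\Gamma}.$$
The claim follows since $2\sqrt{270}<33$. ∎

### Proof of Proposition 7.1

We construct a play recursively. Given the history, the policy determines the manipulator's next action and manipulation. Call the round *cheap* if that manipulation costs at most $1/12$.

In a cheap round, let players 2, 3 and 4 choose low, and let the second club choose high. Before manipulation, each opponent prefers this action by at least $1/2-1/3=1/6$. It therefore remains a best reply after manipulation.

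In any other round, let the opponents play a pure equilibrium of the game induced by her action and manipulation. One exists because this is a potential game: the potential is the sum of the pair payoffs, each pair counted once, plus the terms $p_i^t(a_i)$.

Each opponent follows this sequence until his action first fails to be a best reply to the observed payoff vector, and then starts MWU afresh. On any bounded payoff sequence, this adds at most one round to the regret bound of MWU, so the opponents are no-regret. Against the given policy they never leave the sequence.

In a cheap round, player 5's utility exceeds the manipulator's by at least $1-3/4=1/4$, since she pays for any penalty that he receives. In every other round, the difference is at least $-1$. If $C\le T/120$, at most $T/10$ rounds are not cheap. Then
$$\Delta\ge\frac{9T}{10}\cdot\frac14-\frac T{10}=\frac T8.\qquad∎$$
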